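# Unavoidable Fluctuations in the Exact Control of Backward-Structured Mean-Field SDEs: Hautus Criteria and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Yuan, and Zuo showed that noise supplies extra control directions for the mean of a backward-structured linear mean-field SDE. We determine how random the state must become in order to use them. We take constant coefficients, a scalar Brownian motion, initial time zero, and deterministic endpoints. For $1<p\le\infty$, the $L^p$ distance between the state and its mean can be made arbitrarily small for all endpoints if and only if a strictly stronger Hautus condition holds. If this distance can be made small but no deterministic trajectory joins the endpoints, its optimal order under an $L^2$ bound $M$ on the drift control is $M^{-1/(2^k-1)}$, for an explicit index $k$. For $p=2$ we find the exact constant. The case $p=1$ obeys a third Hautus condition, which involves the purely imaginary eigenvalues of the noise-coupling matrix. For the additional endpoints that it admits, the decay in $M$ is only logarithmic.

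**Key words.** Mean-field SDEs, exact controllability, Hautus criteria, variance lower bounds, control cost, Riccati equation.

**MSC codes.** 93B05, 93E20, 60H10.

## 1. Introduction

Fix $T>0$ and a scalar Brownian motion $W$ with augmented natural filtration $\mathbb F=\{\mathscr F_s\}$. For constant matrices $A,\bar A,C,\bar C\in\mathbb R^{n\times n}$ and $B,\bar B\in\mathbb R^{n\times m}$, we study the mean-field SDE
$$
\begin{cases}
dX=[AX+\bar A\,\mathbb EX+Bu+\bar B\,\mathbb Eu+Cz+\bar C\,\mathbb Ez]\,ds+z\,dW,\quad s\in[0,T],\\
X(0)=x\in\mathbb R^n .
\end{cases}\tag{1.1}
$$
The controls $u,z$ are progressively measurable and square integrable. Put $\widehat A=A+\bar A$, $\widehat B=B+\bar B$, $\widehat C=C+\bar C$. For a subspace $E\subseteq\mathbb R^n$, let
$$
N(E)\triangleq\sum_{j=0}^{n-1}\widehat A^{\,j}\big(\operatorname{im}\widehat B+\widehat CE\big).
$$
Let $V$ be the smallest subspace that contains $\operatorname{im}B$ and is invariant under $A$ and $C$, and let the columns of $P$ be a basis of $V$. Sun, Yuan, and Zuo [11] proved that $x$ can be steered to zero exactly when $x\in U\triangleq N(V)$, and that (1.1) is exactly controllable if and only if
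$$
\operatorname{rank}(\lambda I_n-\widehat A,\ \widehat B,\ \widehat CP)=n,\qquad\forall\lambda\in\mathbb C. \tag{1.2}
$$

The block $\widehat CP$ enters (1.2) like an ordinary input matrix. It acts through $\mathbb Ez$, however, and $z$ is also the diffusion coefficient. A control that uses these directions makes the state random, even if both endpoints are deterministic. We ask whether the conclusion of [11] can be strengthened so that the state stays close to its mean, and what this costs.

Write $\|\cdot\|_p$ for the norm of $L^p([0,T]\times\Omega)$, and define, with $\inf\emptyset=\infty$,
$$
d_p(x,M)\triangleq\inf\big\{\|X-\mathbb EX\|_p:\ X(0)=x,\ X(T)=0,\ \|u\|_2\le M\big\},\qquad 0<M\le\infty .
$$
Thus $d_2^2$ is the least integrated variance, and $d_\infty$ is the least radius of a tube around the mean that contains almost every path. A deterministic target $y$ is covered by replacing $x$ with $x-e^{-T\widehat A}y$. We say that (1.1) has *vanishing $L^p$ fluctuations* if $d_p(x,\infty)=0$ for every $x\in\mathbb R^n$.

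The controllability theory of backward-structured SDEs goes back to Peng [9], and Sun [10] found its analogue of the Hautus test [4]. For (1.1), Yu [15] gave Gramian and Kalman-type conditions, which [11] turned into (1.2). An, Gao, and Wang [1] have since studied controls of minimal norm for linear mean-field systems. Variance penalties are a standard motivation for mean-field control [14], and terminal covariances are the subject of covariance steering [2]. The closest lower bound known to us is due to Goreac, Li, and Zhang [3, Section 5.1]. It concerns the terminal variance of a scalar equation in which one deterministic control drives both drift and diffusion. In our problem the diffusion is fully controlled and the terminal variance is zero, so any obstruction must occur along the path.

To state the results, set $R_0=\{0\}$ and
$$
R_k\triangleq\operatorname{im}(B,CB,\ldots,C^{k-1}B),\qquad N_k\triangleq N(R_k),\qquad N_*\triangleq N\big(R_n+\varpi(C)V\big).
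$$
Here $\varpi(t)=\prod(t^2+\omega^2)$, where $\omega$ runs over the distinct positive numbers for which $i\omega$ is an eigenvalue of $C$. An empty product equals $1$. Then
$$
N_0\subseteq N_1\subseteq\cdots\subseteq N_n\subseteq N_*\subseteq U .
$$

(i) For $1<p\le\infty$, the system has vanishing $L^p$ fluctuations if and only if
$$
\operatorname{rank}\big(\lambda I_n-\widehat A,\ \widehat B,\ \widehat CB,\ \widehat CCB,\ldots,\widehat CC^{n-1}B\big)=n,\qquad\forall\lambda\in\mathbb C; \tag{1.3}
$$
see Theorem 2.7. Of all the words in $A$ and $C$ that generate $V$, only the powers of $C$ remain. For $x\in U\setminus N_n$, the fluctuation has a positive lower bound that holds for every control. This occurs even in systems that are exactly controllable at all initial times.

(ii) For $x\in N_k\setminus N_{k-1}$ and $1<p\le\infty$, Theorem 2.6 gives
$$
d_p(x,M)\asymp M^{-1/(2^k-1)},\qquad M\to\infty .
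$$
Every $k\in\{1,\ldots,n\}$ occurs. For $p=2$, Theorem 3.3 identifies the constant.

(iii) For $p=1$, the criterion is (1.3) with the extra block $\widehat C\varpi(C)P$; see Theorem 4.4. In particular, (1.2) does suffice when $C$ has no nonzero purely imaginary eigenvalue. For $x\in N_*\setminus N_n$, the quantity $d_1(x,M)$ lies between two negative powers of $\log M$. Its order is $1/\log M$ if $C$ has no eigenvalue on the imaginary axis, and $1/\sqrt{\log M}$ if $C=0$. We do not determine the power in the remaining cases.

Our upper bounds for $p>1$ adapt the idea of highly oscillatory controls [12], with Brownian signs in place of periodic signals. Section 3 uses the Riccati decoupling of backward linear-quadratic problems [7, 8], in a limit analogous to deterministic cheap control [5, 6].

Section 2 treats $p>1$, Section 3 computes the constant for the variance, and Section 4 treats $p=1$. Section 5 separates the criteria by examples.

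## 2. Fluctuations in $L^p$ for $p>1$

Below, $K$ and $c$ are positive constants that may change between occurrences. They may depend on the coefficients, $T$, $x$, and $p$, but not on $M$ or on the scale parameters of a construction. The norm of a random variable is written $\|\cdot\|_{L^p}$.

### 2.1. Duality and lower bounds

For a square-integrable adapted $f$, the mean-field backward equation
$$
dX=[AX+\bar A\,\mathbb EX+Cz+\bar C\,\mathbb Ez+f]\,ds+z\,dW,\qquad X(T)=0, \tag{2.1}
$$
has a unique adapted solution. For $f=Bu+\bar B\,\mathbb Eu$, denote it by $(X^u,z^u)$ and put $Y^u=X^u-\mathbb EX^u$. The controls steering $x$ to zero are the pairs $(u,z^u)$ with $X^u(0)=x$. The standard estimate gives
$$
\|Y^u\|_2+\|z^u\|_2\le K\|u\|_2, \tag{2.2}
$$
so including $z$ in the budget $M$ would not affect any order of magnitude.

Separating the mean from the centered part, we obtain
$$
X^u(0)=-\int_0^Te^{-s\widehat A}\big(\widehat B\,\mathbb Eu+\widehat C\,\mathbb Ez^u\big)ds, \tag{2.3}
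$$
and $(Y,z)=(Y^u,z^u)$ satisfies
$$
dY=[AY+B(u-\mathbb Eu)+C(z-\mathbb Ez)]\,ds+z\,dW,\qquad Y(0)=Y(T)=0. \tag{2.4}
$$
By backward uniqueness, (2.4) characterizes $(Y^u,z^u)$. Since it can be solved inside $V$, both processes are $V$-valued.

We use the following result from [11, Theorem 2.2, Lemma 2.5, and the proof of Theorem 2.10]:
$$
\{X^u(0):u\in L^2_{\mathbb F}(0,T;\mathbb R^m)\}=U. \tag{2.5}
$$
When $\bar A=\bar B=\bar C=0$, the space $U$ equals $V$.

For $\beta\in\mathbb R^n$, set
$$
g_0(s)=\widehat B^\top e^{-s\widehat A^\top}\beta,\qquad g(s)=\widehat C^\top e^{-s\widehat A^\top}\beta .
$$
The Cayley–Hamilton theorem gives
$$
\beta\perp N(E)\quad\Longleftrightarrow\quad g_0\equiv0\ \text{ and }\ g(s)\perp E\ \text{ for all }s\in[0,T]. \tag{2.6}
$$
All our lower bounds come from the next identity.

**Lemma 2.1.** *Let $dr=a\,ds+b\,dW$ and $r(0)=0$, where $a,b$ are adapted and square integrable. Suppose that $\mathbb Ea=0$ and $b+C^\top r+g\perp V$. Then, for every $u$,*
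$$
-\langle\beta,X^u(0)\rangle=\mathbb E\int_0^T\Big[\langle g_0+B^\top r,u\rangle+\langle a+A^\top r,Y^u\rangle\Big]ds. \tag{2.7}
$$

*Proof.* Apply Itô's formula to $\langle r,Y^u\rangle$, which vanishes at both ends. Since $\mathbb Er=0$, the terms containing $\mathbb Eu$ and $\mathbb Ez^u$ have zero expectation. Hence
$$
0=\mathbb E\int_0^T\Big[\langle a+A^\top r,Y^u\rangle+\langle B^\top r,u\rangle+\langle b+C^\top r,z^u\rangle\Big]ds .
$$
As $z^u\in V$, the last term equals $-\langle g,z^u\rangle$. Combine this with (2.3). ∎

We also need the standard moment inequality
$$
\Big\|\int_0^t\phi\,dW\Big\|_{L^q}^2\le(q-1)\int_0^t\|\phi(s)\|_{L^q}^2\,ds,\qquad 2\le q<\infty, \tag{2.8}
$$
which follows from Itô's formula for $|\cdot|^q$ and Hölder's inequality.

**Proposition 2.2.** *Let $1<p\le\infty$.*

(i) *If $x\notin N_n$, then $d_p(x,\infty)>0$.*

(ii) *If $1\le k\le n$ and $x\notin N_{k-1}$, then $d_p(x,M)\ge cM^{-1/(2^k-1)}$ for large $M$.*

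*Proof.* Fix a finite $q\ge2$ that is at least the conjugate exponent of $p$, and let $X^u(0)=x$.

(i) Choose $\beta\perp N_n$ with $\langle\beta,x\rangle=1$, and solve $dr=-(C^\top r+g)\,dW$, $r(0)=0$. The space $R_n^\perp$ is $C^\top$-invariant and contains $g(s)$. Thus $r\in R_n^\perp$ and $B^\top r=0$. Also $g_0=0$. So (2.7) gives $1\le K\|r\|_q\|Y^u\|_p$, where $\|r\|_q$ is finite and independent of $u$.

(ii) Choose $\beta\perp N_{k-1}$ with $\langle\beta,x\rangle=1$. For $j<k$, let $P_j$ be the orthogonal projection onto $R_j\ominus R_{j-1}$. Let $P_k$ be the orthogonal projection onto $R_{k-1}^\perp$. For large $\sigma$, put
$$
\nu_j=\sigma^{2^{k-j+1}},\qquad\Gamma=\sum_{j=1}^k\nu_jP_j,
$$
and solve
$$
dr=-\Gamma r\,ds-(C^\top r+g)\,dW,\qquad r(0)=0 .
$$
Then $\mathbb Er=0$ and
$$
P_jr(t)=-\int_0^te^{-\nu_j(t-s)}P_j(C^\top r+g)\,dW .
$$
For $j<k$, we have $P_jg=0$. Moreover $CR_j\subseteq R_{j+1}$, so $|P_jC^\top r|\le K\sum_{i\le j+1}|P_ir|$.

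Set $m_j=\sum_{i\le j}\sup_t\|P_ir(t)\|_{L^q}<\infty$. Since $\nu_1\ge\cdots\ge\nu_k$, inequality (2.8) yields
$$
m_j\le K\nu_j^{-1/2}m_{j+1}\quad(j<k),\qquad m_k\le K\nu_k^{-1/2}(m_k+1).
$$
For large $\sigma$, it follows that
$$
m_j\le K(\nu_j\cdots\nu_k)^{-1/2}=K\sigma/\nu_j .
$$
Therefore $\|(A^\top-\Gamma)r\|_q\le K\sigma$ and $\|B^\top r\|_2\le Km_1\le K\sigma^{1-2^k}$. Now (2.7) gives
$$
1\le K\big(\sigma\|Y^u\|_p+\sigma^{1-2^k}\|u\|_2\big).
$$
Take $\sigma$ to be a sufficiently large multiple of $M^{1/(2^k-1)}$. ∎

### 2.2. Oscillating controls and the Hautus criterion

Define matrix processes by
$$
\begin{aligned}
d\Phi&=-(\Phi A+[\mathbb E\Phi]\bar A)\,ds-(\Phi C+[\mathbb E\Phi]\bar C)\,dW,&\Phi(0)&=I_n,\\
d\Psi_t&=-\Psi_tA\,ds-\Psi_tC\,dW,&\Psi_t(t)&=I_n .
\end{aligned}
$$
The process $\Psi_t$ is independent of $\mathscr F_t$. Put
$$
\mathcal Tf(t)=-\mathbb E\Big[\int_t^T\Psi_t(s)f(s)\,ds\,\Big|\,\mathscr F_t\Big].
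$$
The solution of (2.1) satisfies
$$
X(0)=-\mathbb E\int_0^T\Phi f\,ds,\qquad X-\mathbb EX=\mathcal Tf-\mathbb E\mathcal Tf. \tag{2.9}
$$
The first identity is [11, Proposition 2.1]. For the second, Itô's formula gives $X=\mathcal T(f+\bar A\,\mathbb EX+\bar C\,\mathbb Ez)$, and $\mathcal T$ maps deterministic functions to deterministic functions.

We measure $f$ by the seminorm
$$
[f]\triangleq|X(0)|+\|X-\mathbb EX\|_\infty .
$$
By (2.9), $[f]\le K\|f\|_\infty$. This allows small errors in the initial state to be corrected.

**Lemma 2.3.** *For each $e\in U$ there is a control with $X^u(0)=e$ and $\|u\|_\infty+\|Y^u\|_\infty\le K|e|$.*

*Proof.* Bounded controls form a dense subspace. By (2.5), their image under $u\mapsto X^u(0)$ is dense in the finite-dimensional space $U$, and hence equals $U$. Choose bounded controls for a basis of $U$ and extend linearly. ∎

Let $\tau=T2^{-N}$ for an integer $N\ge0$, and put $t_i=i\tau$ and $\mathcal I_i=[t_i,t_{i+1})$. A *$\tau$-step process* is equal on each $\mathcal I_i$ to a bounded $\mathscr F_{t_i}$-measurable variable. Define
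$$
\chi_\tau(s)=\begin{cases}0,&t_i\le s<t_i+\tau/2,\\[2pt]
-2\sqrt{\pi/\tau}\;\operatorname{sgn}\big(W(t_i+\tau/2)-W(t_i)\big),&t_i+\tau/2\le s<t_{i+1}.\end{cases}
$$
Multiplying a drift by $\chi_\tau$ has nearly the same effect as applying $C+\bar C\,\mathbb E$ to it.

**Lemma 2.4.** *If $f$ is a $\tau$-step process, then $\chi_\tau f$ is a $\tau/2$-step process with zero mean, and*
$$
[\chi_\tau f-Cf-\bar C\,\mathbb Ef]\le K\sqrt\tau\,\|f\|_\infty .
$$

*Proof.* On $\mathcal I_i$, write $f=f_i$ and $\Delta(s)=W(s)-W(t_i)$. There the pair $(\chi_\tau,\Delta)$ is independent of $\mathscr F_{t_i}$, and
$$
\mathbb E\chi_\tau(s)=0,\qquad\mathbb E\int_{\mathcal I_i}\chi_\tau\Delta\,ds=-\tau,\qquad|\chi_\tau|\le K\tau^{-1/2}. \tag{2.10}
$$
This proves the first assertion. For $s\in\mathcal I_i$ we have, with remainders measured in $L^2(\Omega)$,
$$
\begin{aligned}
\Psi_{t_i}(s)&=I_n-C\Delta(s)+O(\tau),\\
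\Phi(s)&=\Phi(t_i)-\big(\Phi(t_i)C+[\mathbb E\Phi(t_i)]\bar C\big)\Delta(s)+O(\tau).
\end{aligned}
$$
By (2.10), both $\mathbb E\int_{\mathcal I_i}\Phi\chi_\tau f\,ds$ and $\mathbb E\int_{\mathcal I_i}\Phi(Cf+\bar C\,\mathbb Ef)\,ds$ equal
$$
\tau\,\mathbb E\big[\Phi(t_i)(Cf_i+\bar C\,\mathbb Ef_i)\big]+O(\tau^{3/2}\|f\|_\infty).
$$
Summing over $i$ bounds the first part of the seminorm.

For the second part, the deterministic term $\bar C\,\mathbb Ef$ may be dropped. By (2.10), the deterministic matrices
$$
\Theta_i=\mathbb E\int_{\mathcal I_i}\Psi_{t_i}(s)(\chi_\tau I_n-C)\,ds
$$
are $O(\tau^{3/2})$. Since $\Psi_t(s)=\Psi_t(t_i)\Psi_{t_i}(s)$, an interval with $t_i>t$ contributes $-\mathbb E[\Psi_t(t_i)\Theta_if_i\mid\mathscr F_t]$ to $\mathcal T(\chi_\tau f-Cf)(t)$. The sum of these contributions is at most $K\sqrt\tau\|f\|_\infty$ almost surely. The interval containing $t$ contributes at most $K\tau\cdot\tau^{-1/2}\|f\|_\infty$. ∎

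Iterating on successively shorter time scales produces the powers of $C$.

**Proposition 2.5.** *Let $x\in N_k$, $1\le k\le n$. For all small $\delta>0$, there is a control with*
$$
X^u(0)=x,\qquad\|Y^u\|_\infty\le K\delta,\qquad\|u\|_\infty\le K\delta^{-(2^k-1)} .
$$

*Proof.* By Kalman's theorem and density, there are deterministic dyadic step functions $a_0,\ldots,a_k$ such that
$$
x=-\int_0^Te^{-s\widehat A}f_0\,ds,\qquad f_0=\widehat Ba_0+\sum_{j=1}^k\widehat CC^{j-1}Ba_j .
$$
The solution of (2.1) with $f=f_0$ is deterministic and starts at $x$.

Choose dyadic meshes with $\delta^{2^i}\le\tau_i<2\delta^{2^i}$. Put $\xi_0=1$ and $\xi_i=\chi_{\tau_1}\cdots\chi_{\tau_i}$, so that $|\xi_i|\le K\delta^{-(2^i-1)}$. Define
$$
u=a_0+\sum_{j=1}^k\xi_ja_j .
$$
For $1\le i\le j$ and small $\delta$, the process $f=\xi_{i-1}C^{j-i}Ba_j$ is a $\tau_i$-step process with $\sqrt{\tau_i}\|f\|_\infty\le K\delta$. It is deterministic for $i=1$ and has zero mean for $i\ge2$. Lemma 2.4 gives
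$$
\big[\xi_1C^{j-1}Ba_j-\widehat CC^{j-1}Ba_j\big]\le K\delta,
$$
$$
\big[\xi_iC^{j-i}Ba_j-\xi_{i-1}C^{j-i+1}Ba_j\big]\le K\delta,\qquad 2\le i\le j .
$$
Since $\mathbb Eu=a_0$, summation yields $[Bu+\bar B\,\mathbb Eu-f_0]\le K\delta$. That is,
$$
|X^u(0)-x|+\|Y^u\|_\infty\le K\delta .
$$
Finally, add the control of Lemma 2.3 for $e=x-X^u(0)\in U$. ∎

The upper and lower bounds match.

**Theorem 2.6.** *Let $1<p\le\infty$ and $x\in U$.*

(i) *If $x\in N_0$, then $d_p(x,M)=0$ for large $M$.*

(ii) *If $x\in N_k\setminus N_{k-1}$ with $1\le k\le n$, then $d_p(x,M)\asymp M^{-1/(2^k-1)}$ as $M\to\infty$.*

(iii) *If $x\notin N_n$, then $d_p(x,\infty)>0$.*

*Proof.* In case (i), use a deterministic $u$ and $z=0$. Cases (ii) and (iii) follow from Propositions 2.2 and 2.5. ∎

**Theorem 2.7.** *These four properties are equivalent:*

(i) *System (1.1) has vanishing $L^p$ fluctuations for some $p\in(1,\infty]$.*

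(ii) *System (1.1) has vanishing $L^\infty$ fluctuations.*

(iii) *$N_n=\mathbb R^n$.*

(iv) *Condition (1.3) holds.*

*Proof.* Theorem 2.6 and (2.5) show that (i)–(iii) are equivalent. The space $N_n$ is the reachable subspace of the pair $[\widehat A,(\widehat B,\widehat CB,\ldots,\widehat CC^{n-1}B)]$. The classical Hautus test therefore gives (iii)$\Leftrightarrow$(iv). ∎

## 3. Exact Asymptotics of the Variance

### 3.1. A weighted Gramian

For $\mu>0$, set
$$
J_\mu(x)=\inf\big\{\|u\|_2^2+\mu\|Y^u\|_2^2:\ X^u(0)=x\big\}.
$$
Consider the Riccati equation
$$
\dot\Sigma+\mathcal F(\Sigma)=0,\quad\Sigma(T)=0,\qquad\mathcal F(\Sigma)\triangleq-A\Sigma-\Sigma A^\top+C\Sigma C^\top+BB^\top-\mu\Sigma^2. \tag{3.1}
$$
It has a unique positive-semidefinite solution on $[0,T]$; see [13]. Define
$$
\mathcal G_\mu=\int_0^Te^{-s\widehat A}\big(\widehat B\widehat B^\top+\widehat C\Sigma(s)\widehat C^\top\big)e^{-s\widehat A^\top}ds .
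$$
For a symmetric matrix $G$, we write $G(\beta)=\langle G\beta,\beta\rangle$.

**Lemma 3.1.** *Let $0\ne x\in U$. Then*
$$
\langle\beta,x\rangle^2\le J_\mu(x)\,\mathcal G_\mu(\beta),\qquad\forall\beta\in\mathbb R^n, \tag{3.2}
$$
*with equality for some $\beta\in U$ satisfying $\mathcal G_\mu(\beta)>0$. Moreover,*
$$
|\beta|^2\le K\mu\,\mathcal G_\mu(\beta),\qquad\forall\beta\in U,\ \mu\ge1. \tag{3.3}
$$

*Proof.* Solve $dr=-(A^\top+\mu\Sigma)r\,ds-(C^\top r+g)\,dW$ with $r(0)=0$, and put
$$
u_\beta=g_0+B^\top r,\qquad Y_\beta=-\Sigma r,\qquad z_\beta=\Sigma(C^\top r+g).
$$
By (3.1), this triple satisfies (2.4). By (2.3), its initial state is $-\mathcal G_\mu\beta$. Identity (2.7) becomes
$$
-\langle\beta,X^u(0)\rangle=\mathbb E\int_0^T\big[\langle u_\beta,u\rangle+\mu\langle Y_\beta,Y^u\rangle\big]ds .
$$
Taking $u=u_\beta$ gives $\mathcal G_\mu(\beta)=\|u_\beta\|_2^2+\mu\|Y_\beta\|_2^2$. The Cauchy–Schwarz inequality then gives (3.2).

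We have $\operatorname{im}\mathcal G_\mu\subseteq U$ by (2.5), and $\ker\mathcal G_\mu\subseteq U^\perp$ by (3.2). Hence $x=-\mathcal G_\mu\beta$ for some $\beta\in U$. For this $\beta$, the control $u_\beta$ gives equality in (3.2).

Finally, Lemma 2.3 gives $J_\mu(\beta)\le K\mu|\beta|^2$ for $\beta\in U$. Apply (3.2) with $x=\beta$ to get (3.3). ∎

### 3.2. The Riccati limit and the sharp constant

Let $\Pi_j$ be the orthogonal projection onto $R_j\ominus R_{j-1}$. Define the iterated square roots
$$
S_1=(BB^\top)^{1/2},\qquad S_{j+1}=\big(\Pi_{j+1}CS_jC^\top\Pi_{j+1}\big)^{1/2},
$$
and set
$$
D=\sum_{j=1}^n\mu^{-1+2^{-j}}S_j .
$$
Since $R_{j+1}=R_j+C\operatorname{im}\Pi_j$, induction gives $\operatorname{im}S_j=\operatorname{im}\Pi_j$. The next lemma shows that $D$ is the leading part of $\Sigma$.

**Lemma 3.2.** *Fix $0<\varepsilon<1/4$ and then a sufficiently small $\tau>0$. For large $\mu$,*
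$$
\Sigma\le(1+2\varepsilon)D+K_\varepsilon\mu^{-1}I_n\ \text{ on }[0,T],\qquad
\Sigma\ge(1-3\varepsilon)D-\varepsilon\mu^{-1}I_n\ \text{ on }[0,T-\tau].
$$

*Proof.* Put $\Lambda=\sum_j\mu^{1/2-2^{-j}}\Pi_j$. Then $\Lambda(\mu D^2)\Lambda=\sum_jS_j^2$ and $\Lambda BB^\top\Lambda=S_1^2$. Since $CR_j\subseteq R_{j+1}$,
$$
\mu^{-1/2+2^{-j-1}}\Lambda C\Pi_j\longrightarrow\Pi_{j+1}C\Pi_j\qquad(\mu\to\infty).
$$
Thus $\Lambda(BB^\top+CDC^\top)\Lambda\to\sum_jS_j^2$. The matrices $D$ and $BB^\top+CDC^\top$ have range in $R_n$, where $\Lambda$ and $\sum_jS_j^2$ are positive definite. So for large $\mu$,
$$
(1-\varepsilon)\mu D^2\le BB^\top+CDC^\top\le(1+\varepsilon)\mu D^2. \tag{3.4}
$$
We also have
$$
D\le K\mu^{-2^{-n}}\,\mu D^2,\qquad\pm(AD+DA^\top)\le\varepsilon\mu D^2+(\varepsilon\mu)^{-1}AA^\top. \tag{3.5}
$$

We use the comparison principle for (3.1). If $\dot\Sigma^-+\mathcal F(\Sigma^-)\ge0\ge\dot\Sigma^++\mathcal F(\Sigma^+)$ and $\Sigma^-(T)\le\Sigma^+(T)$, then $\Sigma^-\le\Sigma^+$. Indeed, $H=\Sigma^+-\Sigma^-$ satisfies
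$$
-\dot H\ge-\tilde AH-H\tilde A^\top+CHC^\top,\qquad\tilde A=A+\tfrac\mu2(\Sigma^++\Sigma^-),
$$
and this Lyapunov inequality preserves positive semidefiniteness backward in time. Comparing $\Sigma$ with its time shifts shows that $\Sigma$ is nonincreasing.

For the upper bound, take $\Sigma^+=(1+2\varepsilon)D+b\mu^{-1}I_n$ with a constant $b>0$. By (3.4) and (3.5),
$$
\mathcal F(\Sigma^+)\le\mu^{-1}(K/\varepsilon+Kb-b^2)I_n,
$$
which is nonpositive for large $b$.

For the lower bound, take $\Sigma^-=aD-b\mu^{-1}I_n$ with $0<a\le1-3\varepsilon$ and $0\le b\le\varepsilon$. The same inequalities give
$$
\mathcal F(\Sigma^-)\ge a\varepsilon\mu D^2-K'_\varepsilon\mu^{-1}I_n .
$$
Let $\tau\le\varepsilon/(2K'_\varepsilon)$, and on $[T-\tau,T]$ choose
$$
a(s)=(1-3\varepsilon)\mu^{-(s-T+\tau)/\tau},\qquad b(s)=\varepsilon/2+K'_\varepsilon(T-s).
$$
Then $\dot a=-\tau^{-1}(\log\mu)a$. For large $\mu$, the first inequality in (3.5) gives $\dot\Sigma^-+\mathcal F(\Sigma^-)\ge0$. Also $\Sigma^-(T)\le0$, because $D\to0$. The lower bound follows at $T-\tau$, and then at earlier times by monotonicity. ∎

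Define
$$
G_0=\int_0^Te^{-s\widehat A}\widehat B\widehat B^\top e^{-s\widehat A^\top}ds,\qquad
G_j=\int_0^Te^{-s\widehat A}\widehat CS_j\widehat C^\top e^{-s\widehat A^\top}ds\quad(j\ge1).
$$
By (2.6), $\operatorname{im}(G_0+\cdots+G_j)=N_j$. Hence $G_k$ is positive definite on $N_k\ominus N_{k-1}$. For $x\in N_k\setminus N_{k-1}$, there is therefore a unique $\beta_*\in N_k\ominus N_{k-1}$ with $x-G_k\beta_*\in N_{k-1}$. Put
$$
\gamma=\langle\beta_*,x\rangle=G_k(\beta_*)>0 .
$$

**Theorem 3.3.** *Let $x\in N_k\setminus N_{k-1}$, $1\le k\le n$. As $M\to\infty$,*
$$
d_2(x,M)^2\sim(1-2^{-k})\,\gamma\,\Big(\frac{\gamma}{2^kM^2}\Big)^{1/(2^k-1)} .
$$

*Proof.* Put $\theta=2^{-k}$ and $\mathcal G^\circ_\mu=G_0+\sum_{j=1}^n\mu^{-1+2^{-j}}G_j$. We first show that
$$
J_\mu(x)\sim\gamma\mu^{1-\theta},\qquad\mu\to\infty. \tag{3.6}
$$
Since $\beta_*\perp N_{k-1}$, Lemma 3.2 gives $\mathcal G_\mu(\beta_*)\le(\gamma+o(1))\mu^{\theta-1}$. By (3.2), $J_\mu(x)\ge(\gamma-o(1))\mu^{1-\theta}$.

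For the reverse inequality, choose $\tau$ so small that each integral defining $G_j$, restricted to $[0,T-\tau]$, is at least $(1-\varepsilon)G_j$. This is possible because the restricted integrals converge to $G_j$ and have range in $\operatorname{im}G_j$. Lemma 3.2 and (3.3) then give
$$
(1-4\varepsilon)\,\mathcal G^\circ_\mu(\beta)\le(1+K\varepsilon)\,\mathcal G_\mu(\beta),\qquad\beta\in U,
$$
for large $\mu$, with $K$ independent of $\varepsilon$. Since $x-G_k\beta_*\in N_{k-1}$, we also have, uniformly in $\beta$,
$$
|\langle\beta,x\rangle|\le\sqrt{\gamma\,G_k(\beta)}+K\sqrt{(G_0+\cdots+G_{k-1})(\beta)}
\le(\sqrt\gamma+o(1))\sqrt{\mu^{1-\theta}\mathcal G_\mu^\circ(\beta)} .
$$
Apply these two bounds to the $\beta$ that gives equality in (3.2). Letting $\mu\to\infty$ and then $\varepsilon\to0$ proves (3.6).

For large $M$, the convex problem defining $d_2^2$ is strictly feasible. Lagrange duality gives
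$$
d_2(x,M)^2=\sup_{\mu>0}\frac{J_\mu(x)-M^2}{\mu}.
$$
On any bounded range of $\mu$, the quotient is negative once $M$ is large. By (3.6), the supremum is therefore asymptotic to
$$
\sup_{\mu>0}\big(\gamma\mu^{-\theta}-M^2\mu^{-1}\big)=(1-\theta)\gamma\,(\theta\gamma/M^2)^{\theta/(1-\theta)} .\qquad∎
$$

## 4. Fluctuations in $L^1$

### 4.1. Bounded dual processes and lower bounds

The process $r$ in Proposition 2.2(i) has all moments but need not be bounded, so that proof fails for $p=1$. Imaginary eigenvalues of $C$ provide bounded substitutes.

**Proposition 4.1.** *Let $x\in U$.*

(i) *If $x\notin N_*$, then $d_1(x,\infty)>0$.*

(ii) *If $x\notin N_n$, then $d_1(x,M)\ge c/\log M$ for large $M$. If also $C=0$, then $d_1(x,M)\ge c/\sqrt{\log M}$.*

*Proof.* Let $X^u(0)=x$.

(i) Choose $\beta\perp N_*$ with $\langle\beta,x\rangle=1$. Put $Q=R_n+\varpi(C)V$ and $F=V\ominus Q$, and let $\Pi_V$ be the orthogonal projection onto $V$. Since $CQ\subseteq Q$, the map $\Pi_VC^\top$ preserves $F$. Call its restriction $H$.

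As $F\perp\varpi(C)V$, we have $\varpi(H)=0$. Thus $H$ is diagonalizable over $\mathbb C$ with nonzero purely imaginary eigenvalues. In particular, $H$ is invertible and
$$
\mathcal E(s)=\exp\big(-W(s)H-\tfrac s2H^2\big)
$$
is bounded on $[0,T]\times\Omega$. It satisfies $d\mathcal E=-H\mathcal E\,dW$ and $\mathbb E\mathcal E=I$.

By (2.6), $\Pi_Vg(s)\in F$. The process $r=(\mathcal E-I)H^{-1}\Pi_Vg$ satisfies
$$
dr=(\mathcal E-I)H^{-1}\Pi_V\dot g\,ds-\Pi_V(C^\top r+g)\,dW .
$$
So Lemma 2.1 applies. Both $r$ and its drift are bounded, and $g_0=B^\top r=0$. Hence $1\le K\|Y^u\|_1$.

(ii) Choose $\beta\perp N_n$ with $\langle\beta,x\rangle=1$. For $\nu>0$, solve
$$
dr=-\nu r\,ds-(C^\top r+g)\,dW,\qquad r(0)=0 .
$$
As before, $\mathbb Er=0$ and $B^\top r=0$. By (2.8), the number $m_q=\sup_s\|r(s)\|_{L^q}$ satisfies $m_q\le K_0\sqrt{q/\nu}\,(m_q+1)$, with $K_0$ independent of $q\ge2$.

Take $\nu=16K_0^2q$. Then $m_q\le1/3$, so $\mathbb E\big[|r|^2\mathbf 1_{\{|r|>1\}}\big]\le3^{-q}$. Splitting (2.7) at $|r|=1$ and using (2.2), we get
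$$
1\le Kq\big(\|Y^u\|_1+3^{-q/2}M\big)\qquad\text{if }\|u\|_2\le M.
$$
The choice $q=4\log M$ proves the first bound.

If $C=0$, use the Gaussian process $r=-\int g\,dW$ instead. Splitting at $|r|=t$ gives $1\le K(t\|Y^u\|_1+e^{-ct^2}M)$. Take $t$ to be a large multiple of $\sqrt{\log M}$. ∎

### 4.2. Exponential-martingale controls and the Hautus criterion

An exponential martingale has $L^1$ norm one however large its volatility is. We use this to obtain a large $\mathbb Ez$ from a state that is small in $L^1$.

**Lemma 4.2.** *Let $[s_0,s_1]\subseteq[0,T/2]$, $\rho\in C([s_0,s_1];\mathbb R)$, and $\varphi\in C^1([s_0,s_1];V)$. Set*
$$
\eta=|\varphi(s_1)|+\int_{s_0}^{s_1}\big(|\varphi|+|\dot\varphi-\rho C\varphi|\big)ds .
$$
*Then there is a control with*
$$
X^u(0)=-\int_{s_0}^{s_1}e^{-s\widehat A}\widehat C\rho\varphi\,ds,\qquad\|Y^u\|_1\le K\eta,\qquad
\|u\|_2\le K\eta\exp\Big(\frac12\int_{s_0}^{s_1}\rho^2ds\Big).
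$$

*Proof.* Let $dZ=\rho Z\,dW$ with $Z(s_0)=1$. Put $\kappa_1=2$ and $\kappa_2=\exp(\frac12\int\rho^2ds)$. Then $\|Z(s)-1\|_{L^p}\le\kappa_p$ for $p=1,2$.

On $[0,T/2]$, take $u=0$ and $z=Z\rho\varphi\mathbf 1_{[s_0,s_1]}$, and solve the equation in (2.4) forward from zero. The solution $Y$ is centered and $V$-valued. On $[s_0,s_1]$, the process $\tilde Y=Y-(Z-1)\varphi$ starts at zero and satisfies
$$
d\tilde Y=\big[A\tilde Y+(Z-1)(A\varphi+\rho C\varphi-\dot\varphi)\big]ds .
$$
Hence $\|\tilde Y(s)\|_{L^p}\le K\eta\kappa_p$. On $[s_1,T/2]$ we have $dY=AY\,ds$. It follows that
$$
\mathbb E\int_0^{T/2}|Y|\,ds\le K\eta,\qquad\|Y(T/2)\|_{L^p}\le K\eta\kappa_p\quad(p=1,2).
$$

Let $\{v_i\}$ be an orthonormal basis of $V$. Apply (2.5) without mean-field terms to the Brownian increments after $T/2$. This gives triples $(Y^i,u^i,z^i)$, independent of $\mathscr F_{T/2}$, with
$$
dY^i=(AY^i+Bu^i+Cz^i)\,ds+z^i\,dW,\qquad Y^i(T/2)=v_i,\quad Y^i(T)=0 .
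$$
On $[T/2,T]$, set
$$
(Y,u,z)=\sum_i\langle Y(T/2),v_i\rangle\,(Y^i,u^i,z^i).
$$
By independence, $\mathbb Eu=\mathbb Ez=0$ on this interval. Thus (2.4) holds on $[0,T]$. Independence also gives the two norm bounds, and (2.3) gives the initial state. ∎

Let $\ell$ be the largest size of a Jordan block of $C$ whose eigenvalue lies on the imaginary axis, zero included. Put $\ell=0$ if there is no such block.

**Theorem 4.3.** *Let $x\in N_*\setminus N_n$. For large $M$,*
$$
\frac{c}{\log M}\le d_1(x,M)\le\frac{K}{(\log M)^{1/(\ell+1)}} .
$$
*If $\ell=0$, then $d_1(x,M)\asymp1/\log M$. If $C=0$, then $d_1(x,M)\asymp1/\sqrt{\log M}$.*

*Proof.* By Proposition 4.1, only the upper bound remains. Fix $s_0\in[0,T/4]$ and $\zeta\in\varpi(C)V$. We claim that for $L\ge\max\{1,4/T\}$ and small $\delta$ there is a control with
$$
\begin{gathered}
|X^u(0)-e^{-s_0\widehat A}\widehat C\zeta|\le K(\delta+L^{-1}),\qquad\operatorname{dist}(X^u(0),N_*)\le K\delta,\\
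\|Y^u\|_1\le K\delta,\qquad\|u\|_2\le\exp(KL\delta^{-\ell-1}),
\end{gathered}\tag{4.1}
$$
where $K$ is independent of $L$ and $\delta$.

We may complexify all spaces and take real parts at the end. By linearity, it suffices to treat $\zeta\in\varpi(C)V_\lambda$, where $V_\lambda$ is a generalized eigenspace of $C|_V$. The space $\varpi(C)V_\lambda$ equals $(C-\lambda)V_\lambda$ if $\lambda\in i\mathbb R\setminus\{0\}$, and equals $V_\lambda$ otherwise.

*Case 1: $\operatorname{Re}\lambda\ne0$.* Take $s_1=T/2$ and
$$
w(s)=-\frac{3}{\operatorname{Re}\lambda}\log\Big(1+\frac{s-s_0}\delta\Big),\qquad\rho=\dot w,\qquad\varphi=Ce^{wC}\zeta .
$$
Then $|e^{wC}\zeta|\le K(1+(s-s_0)/\delta)^{-2}$ and $\dot\varphi=\rho C\varphi$. Hence $\eta\le K\delta$, while $\int\rho^2ds\le K/\delta$. Since $\rho\varphi=\frac d{ds}e^{wC}\zeta$, Lemma 4.2 and integration by parts give
$$
X^u(0)=e^{-s_0\widehat A}\widehat C\zeta+O(\delta).
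$$
This proves (4.1).

*Case 2: $\operatorname{Re}\lambda=0$.* Here $\ell\ge1$. If $\lambda\ne0$, we may assume $\ell\ge2$, since otherwise $\zeta=0$. Choose $y\in V_\lambda$ so that
$$
\zeta=y\quad\text{if }\lambda=0,\qquad C\zeta=(C-\lambda)y\quad\text{if }\lambda\ne0 .
$$
Let $\phi$ be a smooth function on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. For $0\le w\le1/\delta$, define
$$
h(w)=\frac{w^{\ell-1}}{(\ell-1)!}\,\phi(\delta w),\qquad
\psi(w)=e^{\lambda w}\sum_{j=0}^{\ell-1}h^{(\ell-j)}(w)\,(C-\lambda)^jy .
$$
We have $|h^{(j)}|\le K\delta^{j+1-\ell}$. Since $(C-\lambda)^\ell y=0$, telescoping gives $\psi'-C\psi=e^{\lambda w}h^{(\ell+1)}y$. Therefore
$$
\int|\psi'-C\psi|\,dw\le K\delta,\qquad\int|\psi|\,dw\le K\delta^{1-\ell},\qquad\psi(0)=(C-\lambda)y,\qquad\psi(1/\delta)=0. \tag{4.2}
$$
Moreover,
$$
-\int\psi\,dw=\zeta+O(\delta). \tag{4.3}
$$
For $\lambda=0$, this follows by integrating $\psi$ term by term. For $\lambda\ne0$, integrate $\psi'-C\psi$ and use (4.2) and the invertibility of $C$ on $V_\lambda$.

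Apply Lemma 4.2 with
$$
\rho=L\delta^{-\ell},\qquad s_1=s_0+\delta^{\ell-1}/L,\qquad\varphi(s)=\psi(\rho(s-s_0)).
$$
By (4.2), $\eta\le K\delta$. Also $\int\rho^2ds=L\delta^{-\ell-1}$. By (4.3),
$$
X^u(0)=e^{-s_0\widehat A}\widehat C\zeta+O(\delta)-\int\big(e^{-(s_0+w/\rho)\widehat A}-e^{-s_0\widehat A}\big)\widehat C\psi(w)\,dw .
$$
The last integral has norm at most $K(s_1-s_0)\delta^{1-\ell}=K/L$.

Every term of $\psi$ lies in $\varpi(C)V_\lambda$, and so contributes a vector of $N_*$, except possibly the term $j=0$ when $\lambda\ne0$. That term contributes at most
$$
K(s_1-s_0)\int|h^{(\ell)}|\,dw\le K\delta^{\ell-1}\le K\delta
$$
to the last integral. This completes the proof of (4.1).

Now choose a basis of $N_*$ in which each vector either belongs to $N_n$ or has the form $e^{-s_0\widehat A}\widehat C\zeta$. Use Proposition 2.5 for vectors of the first kind and (4.1) for the others. By Lemma 2.3, we may remove the $O(\delta)$ component of each initial state orthogonal to $N_*$ without changing the form of the estimates.

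Fix $L$ large. For all small $\delta$, the resulting initial states form a basis of $N_*$ in which $x$ has bounded coordinates. The corresponding linear combination of controls satisfies
$$
X^u(0)=x,\qquad\|Y^u\|_1\le K\delta,\qquad\|u\|_2\le\exp(K\delta^{-\ell-1}).
$$
Choose $\delta$ so that the last bound equals $M$. ∎

This yields the Hautus criterion for $p=1$.

**Theorem 4.4.** *These three properties are equivalent:*

(i) *System (1.1) has vanishing $L^1$ fluctuations.*

(ii) *$N_*=\mathbb R^n$.*

(iii) *For every $\lambda\in\mathbb C$,*
$$
\operatorname{rank}\big(\lambda I_n-\widehat A,\ \widehat B,\ \widehat CB,\ldots,\widehat CC^{n-1}B,\ \widehat C\varpi(C)P\big)=n. \tag{4.4}
$$

*Proof.* By (2.5), Propositions 2.5 and 4.1(i), and Theorem 4.3, we have $d_1(x,\infty)=0$ exactly when $x\in N_*$. The classical Hautus test gives (ii)$\Leftrightarrow$(iii). ∎

**Remark 4.5.** For $x\in N_k\setminus N_{k-1}$, we have $d_1(x,M)=M^{-1/(2^k-1)+o(1)}$. The upper bound is Proposition 2.5. For the lower bound, combine Proposition 2.2(ii) and (2.2) with
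$$
\|Y\|_p\le\|Y\|_1^{1-\varepsilon}\|Y\|_2^{\varepsilon},\qquad 1/p=1-\varepsilon/2,
$$
and let $\varepsilon$ be arbitrarily small.

## 5. Relationships among the Criteria

The three rank conditions satisfy (1.3)$\Rightarrow$(4.4)$\Rightarrow$(1.2). The first two examples below show that neither implication can be reversed. In all three examples $U=V=\mathbb R^n$. By [11, Theorems 2.11 and 3.8], the systems are therefore exactly controllable at time zero and at every positive initial time.

**Example 5.1.** Let $n=2$, $\alpha\in\mathbb R$, and
$$
A=e_2e_1^\top,\quad B=\widehat B=e_1,\quad C=\alpha I_2,\quad\widehat A=0,\quad\widehat C=I_2 .
$$
Then $N_2=\mathbb Re_1$ and $N_*=\mathbb R^2$, so (4.4) holds and (1.3) fails. Thus $d_p(e_2,\infty)>0$ for every $p>1$. In contrast, $d_1(e_2,M)$ has order $1/\log M$ if $\alpha\ne0$, and order $1/\sqrt{\log M}$ if $\alpha=0$.

For $\alpha=0$ the variance bound is explicit. Put $\vartheta(s)=\tanh(T-s)$, and apply (2.7) with $\beta=e_2$ and $r=r_2e_2$, where $dr_2=-\vartheta r_2\,ds-dW$. Itô's formula for $\vartheta r_2^2$ gives
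$$
\mathbb E\int_0^T(1+\vartheta^2)r_2^2\,ds=\int_0^T\vartheta\,ds=\log\cosh T .
$$
Hence every control steering $x$ to zero satisfies
$$
\int_0^T\mathbb E|X-\mathbb EX|^2ds\ge\frac{x_2^2}{\log\cosh T}.
$$
So when $x_2\ne0$, any cap on the variance imposes a positive minimal control time, although exact controllability holds on every interval.

**Example 5.2.** Let $n=3$ and
$$
A=e_2e_1^\top,\quad B=\widehat B=e_1,\quad C=e_3e_2^\top-e_2e_3^\top,\quad\widehat A=0,\quad\widehat C=I_3 .
$$
Here $\varpi(C)=C^2+I_3=e_1e_1^\top$, so $N_*=\mathbb Re_1$. Thus (1.2) holds and (4.4) fails. From $x=e_2$, even the integrated mean absolute deviation has a positive lower bound.

**Example 5.3.** Let $A=\widehat A=0$, $B=e_1$, $\widehat B=0$, and $\widehat C=I_n$. Let $Ce_j=e_{j+1}$ for $j<n$ and $Ce_n=0$. Then $N_k=\operatorname{span}\{e_1,\ldots,e_k\}$ and $S_k=e_ke_k^\top$. For $x=e_k$ we have $\gamma=1/T$, so Theorem 3.3 gives
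$$
d_2(e_k,M)^2\sim\frac{1-2^{-k}}{T}\,\big(2^kTM^2\big)^{-1/(2^k-1)},\qquad 1\le k\le n .
$$
Thus all the exponents of Theorem 2.6 occur in one system. For $x=e_n$, halving $d_2$ requires, asymptotically, multiplying the control norm by $2^{2^n-1}$.

The table collects the behavior of $d_p(x,M)$ for large $M$ over all states that can be steered to zero.

| Position of $x$ | $1<p\le\infty$ | $p=1$ |
|---|---|---|
| $N_0$ | $0$ | $0$ |
| $N_k\setminus N_{k-1}$, $1\le k\le n$ | $\asymp M^{-1/(2^k-1)}$ | $M^{-1/(2^k-1)+o(1)}$ |
| $N_*\setminus N_n$ | bounded away from $0$ | between $c/\log M$ and $K(\log M)^{-1/(\ell+1)}$ |
| $U\setminus N_*$ | bounded away from $0$ | bounded away from $0$ |

## References

[1] M. An, R. Gao, and Y. Wang, *Minimal norm control problems for linear mean-field control systems*, arXiv:2610.17825.

[2] Y. Chen, T. T. Georgiou, and M. Pavon, *Optimal steering of a linear stochastic system to a final probability distribution, Part I*, IEEE Trans. Automat. Control, 61 (2016), pp. 1158–1169.

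[3] D. Goreac, J. Li, and X. Zhang, *Controllability concepts for mean-field dynamics with reduced-rank coefficients*, SIAM J. Control Optim., 64 (2026), pp. 2895–2916. Section numbers refer to arXiv:2503.14278.

[4] M. L. J. Hautus, *Controllability and observability conditions of linear autonomous systems*, Proc. Nederl. Akad. Wetensch. Ser. A, 72 (1969), pp. 443–448.

[5] A. Jameson and R. E. O'Malley, *Cheap control of the time-invariant regulator*, Appl. Math. Optim., 1 (1975), pp. 337–354.

[6] H. Kwakernaak and R. Sivan, *The maximally achievable accuracy of linear optimal regulators and linear optimal filters*, IEEE Trans. Automat. Control, 17 (1972), pp. 79–86.

[7] X. Li, J. Sun, and J. Xiong, *Linear quadratic optimal control problems for mean-field backward stochastic differential equations*, Appl. Math. Optim., 80 (2019), pp. 223–250.

[8] A. E. B. Lim and X. Y. Zhou, *Linear-quadratic control of backward stochastic differential equations*, SIAM J. Control Optim., 40 (2001), pp. 450–474.

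[9] S. Peng, *Backward stochastic differential equation and exact controllability of stochastic control systems*, Prog. Nat. Sci., 4 (1994), pp. 274–284.

[10] J. Sun, *Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems*, arXiv:2605.28242.

[11] J. Sun, L. Yuan, and X. Zuo, *Exact controllability of backward-structured mean-field SDEs: Hautus criteria and initial-time dichotomy*, arXiv:2609.23072.

[12] H. J. Sussmann and W. Liu, *Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories*, in Proc. 30th IEEE Conf. Decision and Control (1991), pp. 437–442.

[13] W. M. Wonham, *On a matrix Riccati equation of stochastic control*, SIAM J. Control, 6 (1968), pp. 681–697.

[14] J. Yong, *Linear-quadratic optimal control problems for mean-field stochastic differential equations*, SIAM J. Control Optim., 51 (2013), pp. 2809–2838.

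[15] Z. Yu, *Controllability Gramian and Kalman rank condition for mean-field control systems*, ESAIM Control Optim. Calc. Var., 27 (2021): 30.
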